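# AN ACCELERATED METHOD FOR STRONGLY CONVEX QUADRATIC PROBLEMS UNDER UNKNOWN, VARYING, BOUNDED DIAGONAL SCALINGS OF THE GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of moving asymptotes supplies a scaled gradient $\Lambda g$, where the positive diagonal matrix $\Lambda$ changes at every step. This paper asks how fast a function can be minimized when only such products are observed. The objective is a strongly convex quadratic with condition number at most $\kappa$, and bounds on its spectrum and on the initial error are known. If the diagonal entries vary arbitrarily in a known interval $[m,M]$, a randomized method needs only $\sqrt{\kappa M/m}$ scaled gradients, up to logarithmic factors. From the signs of the partial derivatives alone it needs $\min\{\kappa,s^{1/4}\sqrt\kappa\}$, up to such factors, where $s$ is a known bound on the number of nonzero entries in a row of the Hessian. The same bounds hold for nonquadratic functions sufficiently near a minimizer with positive definite Hessian. Diagonality is essential: for symmetric scalings with spectrum in $[m,M]$, $m<M$, the worst-case exponent of $\kappa$ exceeds $1/2$ for every randomized method.

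*Mathematics Subject Classification.* Primary: 65K05; Secondary: 90C20, 90C60.

*Key words and phrases.* Diagonal scaling, moving asymptotes, conjugate gradient, inexact gradient, oracle complexity.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g(x)$. This paper concerns the unconstrained minimization of $f$, mainly in the case

$$f(x)=\tfrac12(x-x^*)^TA(x-x^*),\qquad \mu I\preceq A\preceq LI,\qquad \kappa=L/\mu,\tag{1}$$

where $\mu>0$. The norm $\|\cdot\|$ is Euclidean, and arithmetic is exact.

The conjugate gradient (CG) method [8] gains a digit of accuracy on (1) with $O(\sqrt\kappa)$ gradients, while steepest descent may need order $\kappa$. In high dimension the exponent $1/2$ cannot be improved, even by randomization [3].

The method of moving asymptotes (MA) is due to Svanberg [13]. In the version of Wang and Ni [17], each subproblem has the solution $-\Lambda g(x)$, where $\Lambda=\mathrm{diag}(\gamma_1,\dots,\gamma_n)$ is positive and depends on the gradient and the trust region radii. Zhou, Ni and Zeng [19] imposed the bounds

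$$0<m\le\gamma_i\le M\tag{2}$$

and inserted these scaled gradients into the Dai–Yuan method [4]. Their proof of global convergence uses only that $\Lambda$ is symmetric with eigenvalues in $[m,M]$. This suggests a question. *Do such scaled gradients still carry enough information for the speed of CG, and does it matter that the matrices are diagonal?*

To make this precise, we treat the MA step as a black box. A *call* at a point $x$ returns $\Lambda g(x)$ and nothing else. The matrix $\Lambda$ is not revealed, and an adversary may choose it anew at every call. The same model covers gradients whose entries are rounded to powers of two and, if (2) is dropped, gradients of which only the signs are known.

Earlier results suggest that acceleration should be lost. Golub and Ye [6] analyzed CG with preconditioners close to a fixed one, and Knyazev and Lashuk [10] showed that variable preconditioning can slow CG down to steepest descent. After division by $(M+m)/2$, a scaled gradient has relative error up to $(M-m)/(M+m)$, which is $0.998$ for the values used in [19]. Vasin et al. [16] retained the accelerated rate for relative errors of order $\kappa^{-1/2}$. Vasin and Gasnikov [15] proved, for a class of first-order methods, that normwise relative errors much larger than $1/\log\kappa$ exclude this rate already on quadratics. Hallak and Levy [7] studied coordinatewise relative errors for unaccelerated methods. The bounds for sign descent involve a smoothness constant that can be $n$ times larger than $L$ [1].

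We show that, for diagonal matrices, acceleration survives. Let $\tilde O$ hide powers of logarithms of the dimension, the accuracy, the failure probability and the other parameters. For (1), Theorem 3.5 gives the following numbers of calls:

- **(a)** $\tilde O(\sqrt{\kappa M/m})$ under (2);
- **(b)** $\tilde O(\min\{\kappa,s^{1/4}\sqrt\kappa\})$ from signs alone, if each row of $A$ has at most $s\le n$ nonzero entries;
- **(c)** $\tilde O(s+\sqrt{s\kappa_*})$ from signs alone, if moreover some unknown diagonal scaling gives $A$ a condition number at most $\kappa_*$.

The method is given the parameters in these bounds, together with $\mu$, $L$ and a bound on the initial error. Theorem 4.1 shows that (a) is false for general symmetric matrices. To our knowledge, (a) is the first bound with exponent $1/2$ that allows coordinatewise relative errors of any fixed size below one.

The new ingredient is a way of converting varying diagonal scalings into one fixed scaling, by observing where the partial derivatives change sign along a fixed direction. Magnitudes are also recovered from signs in one-bit sensing [2], where the thresholds can be set directly, and in [9], where the direction of differentiation can be chosen. Neither freedom is available here. Our outer recurrence is a form of the aggregated momentum of Lucas et al. [12], and we analyze it in the frequency domain, in the manner of [5, 11].

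## 2. The algorithm

A positive diagonal matrix changes the size of an entry but never its sign. Fix a vector $w$ such that $v=Aw$ has no zero entry. For the function (1),

$$g_i(x-tw)=v_i(t_i-t),\qquad t_i=\frac{(A(x-x^*))_i}{v_i}.\tag{3}$$

Calls along this one line therefore locate all the numbers $t_1,\dots,t_n$ at once. Suppose that we also hold a vector $h$ with the same signs as $v$, and put

$$D=\mathrm{diag}(h_1/v_1,\dots,h_n/v_n).\tag{4}$$

Then $h_it_i=(Dg(x))_i$. The matrix $D$ is unknown, but it is the same at every point $x$.

We estimate the $t_i$ as follows. A *sweep at $x$ with parameters $(\eta',\tau)$* makes calls at $x-tw$ for all $t$ in the grid

$$\{0\}\cup\{\pm\tau(1+\eta')^j:\ 0\le j\le N\},$$

where $N$ is the least integer with $(1+\eta')^N\ge Q+1$ and $Q$ is given in (7). It returns, for each $i$, the largest grid value $\hat t_i$ at which the $i$-th entry of the answer, multiplied by $\operatorname{sign}v_i$, is nonnegative. If there is none, then $\hat t_i=0$.

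A sweep costs at least order $1/\eta'$ calls, so an outer method requiring $\eta'\approx\kappa^{-1/2}$ would gain nothing. We use instead several directions with different fixed parameters. Let $[a,b]$ be an interval intended to contain the eigenvalues of $DA$, and set

$$\bar\kappa=\frac ba,\qquad J=\lceil\log_2(9\sqrt{\bar\kappa})\rceil,\qquad \alpha=\frac1{48b},\qquad \beta_j=1-2^{-j}\quad(0\le j\le J).$$

Take the weights $\omega_j=1/J$ for $j<J$ and $\omega_J=1$. Given input vectors $z_k$, and starting from $d^j_{-1}=0$, the recurrence is

$$d_k^j=-z_k+\beta_jd_{k-1}^j,\qquad x_{k+1}=x_k+\alpha\sum_{j=0}^J\omega_jd_k^j.\tag{5}$$

The interval $[a,b]$ depends on what is known.

| Case | Known quantities | $[a,b]$ |
|---|---|---|
| (a) | $m,M$ such that (2) holds at the first call | $[m\mu/2,\ 3ML/2]$ |
| (b) | a bound $s$ on the number of nonzero entries in each row of $A$ | $[1/(4\kappa),\ 40\min\{\kappa,\sqrt s\}]$ |
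| (c) | $s$, and $\kappa_*$ such that $W\preceq A\preceq\kappa_*W$ for some unknown diagonal $W$ | $[1/(4\kappa_*),\ 40s]$ |

Let $R>0$ be a bound on $\|x_0-x^*\|$, and let $\delta\in(0,1)$ be the permitted failure probability. The remaining constants are

$$\eta=\frac1{162J},\quad \rho=1-2^{-J-3},\quad C=\frac{2(81J+1)}{\sqrt{1-\rho}},\quad \underline v=\frac{\mu\delta}{4n},\quad \bar w=2\sqrt{n/\delta},\tag{6}$$

$$T=\frac{40L\bar wR}{\underline v},\qquad U=3CL\bar w\sqrt{\kappa\bar\kappa},\qquad Q=\frac{11\sqrt n\,LT/R+U}{\underline v}.\tag{7}$$

Both $Q$ and $U/\mu$ are independent of $R$ and are bounded by a fixed power of

$$P=2n\kappa\bar\kappa/\delta.$$

We refer to the resulting method as SSM (sign sweeps with momenta).

**Algorithm SSM**

**Step 1** *Set up.* Given $x_0$ and $\epsilon\in(0,1)$, compute the constants above. Draw a standard Gaussian vector $w\in\mathbb R^n$ and put $k=0$.

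**Step 2** *Find the reference signs.* Let $z$ be the answer to a call at $x_0+Tw$. From now on use $\operatorname{sign}z_i$ in place of $\operatorname{sign}v_i$.

**Step 3** *Fix the scaling.* In case (a), put $h=z/T$. Otherwise let $n_c=1$ in case (b) and $n_c=10s$ in case (c), and let $n_t$ be the least odd integer not below $8\ln(2n/\delta)$. Perform $n_t$ independent trials of the following kind.

> Draw a standard Gaussian vector $\xi$, and assign each index independently and uniformly to one of $n_c$ classes. For each class, let $\xi'$ be $\xi$ with the entries outside that class set to zero. Sweep at $x_0+T\xi'$ with parameters $(1/2,R)$, and record $|\hat t_i|/T$ for the indices $i$ in the class.

Let $h_i$ be $\operatorname{sign}z_i$ divided by the median of the values recorded for $i$, or zero if that median vanishes.

**Step 4** *Test for termination.* If $U\rho^{k/2}\le\mu\epsilon$, return $x_k$.

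**Step 5** *Rebuild the scaled gradient.* Sweep at $x_k$ with parameters $(\eta,\tau_k)$, where $\tau_k=R\rho^{k/2}$. Put $z_k=(h_1\hat t_1,\dots,h_n\hat t_n)^T$.

**Step 6** *Move.* Obtain $x_{k+1}$ from (5), increase $k$ by one, and return to Step 4.

## 3. Convergence analysis

We first study the recurrence (5). Its transfer function is

$$q(\zeta)=\sum_{j=0}^J\omega_jq_j(\zeta),\qquad q_j(\zeta)=\frac{\zeta}{(\zeta-1)(\zeta-\beta_j)}.$$

The next lemma expresses the fact that every resonance is damped by one of the $J+1$ directions.

**Lemma 3.1.** *If $\lambda\in[a,b]$, $|\zeta|\ge\rho$ and $\zeta\ne1$, then*

$$|\alpha\lambda q(\zeta)|\le81J\,|1+\alpha\lambda q(\zeta)|.$$

*Proof.* Write $\nu=\alpha\lambda$, $\sigma_j=2^{-j}$, $\sigma=\sigma_J$ and $\zeta-1=re^{i\varphi}$. By conjugation we may take $0\le\varphi\le\pi$. The choice of $J$ and $\alpha$ gives $\frac32\sigma^2\le\nu\le\frac1{48}$. Also $\rho=1-\sigma/8$, so $|\zeta|^2\ge1-\sigma/4$.

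Suppose that the inequality fails. Since $81J\ge3$, we then have

$$\tfrac34<\nu|q|<\tfrac32,\qquad \operatorname{Re}q<0,\qquad |\operatorname{Im}q|<\frac{|q|}{81J}.\tag{8}$$

(i) We have $|\zeta-\beta_j|\ge\rho-\beta_j\ge\sigma_j/2$, and so $r\le|\zeta-\beta_j|+\sigma_j\le3|\zeta-\beta_j|$. The weights sum to $2$, whence $|q|\le6(1+r)/r^2$. If $r\ge1/2$, then $\nu|q|\le36/48$, contrary to (8). Thus

$$r<1/2,\qquad |q|\le9/r^2.\tag{9}$$

(ii) If $r\le\sigma/2$, then $\zeta-\beta_j$ lies in the disc with centre $\sigma_j$ and radius $\sigma_j/2$. Hence $\operatorname{Re}(\zeta-\beta_j)^{-1}\ge2/(3\sigma_j)$ for every $j$, and

$$|q|\ge\frac{|\zeta|}{r}\cdot\frac2{3\sigma}\ge\frac{4\rho}{3\sigma^2}\ge\frac1{\sigma^2}.$$

This gives $\nu|q|\ge3/2$, contrary to (8). Thus $r>\sigma/2$.

(iii) If $\varphi\le\pi/4$, then $0\le\arg\zeta\le\arg(\zeta-\beta_j)\le\varphi$. Each $q_j$ then has argument in $[-\pi/2,0]$, contrary to $\operatorname{Re}q<0$. If $\varphi\ge3\pi/4$, then

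$$|\zeta|^2\le1-\sqrt2\,r+r^2<1-r/2<1-\sigma/4,$$

which is also impossible. Thus $\operatorname{Im}\zeta\ge r/\sqrt2$.

(iv) From $1/q_j=\zeta-1-\beta_j+\beta_j/\zeta$ we obtain, for every $j$,

$$-\operatorname{Im}q_j=\frac{(|\zeta|^2-\beta_j)\operatorname{Im}\zeta}{r^2|\zeta-\beta_j|^2}\ge\frac{3\sigma_j}{4\sqrt2\,r(r+\sigma_j)^2}>0.$$

Since $\sigma/2<r<1/2$, some $j\le J$ satisfies $r\le\sigma_j\le2r$. For this $j$ the lower bound is at least $1/(6\sqrt2\,r^2)\ge1/(9r^2)$. Together with (9), this yields $|\operatorname{Im}q|\ge1/(9Jr^2)\ge|q|/(81J)$, contrary to (8). ∎

It follows that (5) tolerates relative errors of order $1/J$, however they vary from step to step.

**Lemma 3.2.** *Let $H$ be symmetric with eigenvalues in $[a,b]$. Let $\{y_k\}$ satisfy (5), in place of $\{x_k\}$, with inputs $Hy_k+e_k$. If $\vartheta\ge0$ and*

$$\|e_k\|\le\eta\|Hy_k\|+\vartheta\rho^{k/2}\qquad(0\le k<K),$$

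*then $\|Hy_K\|\le C(\|Hy_0\|+\vartheta)\rho^{K/2}$.*

*Proof.* Continue the recurrence with $e_k=0$ for $k\ge K$. This does not change $y_0,\dots,y_K$. Put $G(\zeta)=\sum_kHy_k\zeta^{-k}$ and $E(\zeta)=\sum_ke_k\zeta^{-k}$. For large $|\zeta|$, transforming (5) gives $G=\frac{\zeta}{\zeta-1}Hy_0-\alpha qH(G+E)$, that is,

$$G=(I+\alpha qH)^{-1}\frac{\zeta}{\zeta-1}Hy_0-(I+\alpha qH)^{-1}\alpha qH\,E.\tag{10}$$

Diagonalize $H$ and apply Lemma 3.1. For $|\zeta|\ge\rho$, $\zeta\ne1$, the inverse exists, and

$$\|(I+\alpha qH)^{-1}\alpha qH\|\le81J,\qquad \|(I+\alpha qH)^{-1}\|\le81J+1.$$

The function $q$ has a simple pole at $1$, so the singularity of (10) there is removable. Thus the rational function (10) has no pole in $|\zeta|\ge\rho$, and the series for $G$ converges on the circle $|\zeta|=\rho$. The mean of $|\zeta/(\zeta-1)|^2$ on this circle is $\rho^2/(1-\rho^2)\le1/(1-\rho)$.

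Let $S^2=\sum_{k\le K}\rho^{-2k}\|Hy_k\|^2$. Parseval's identity and the triangle inequality give

$$S\le\frac{81J+1}{\sqrt{1-\rho}}\|Hy_0\|+81J\Big(\eta S+\frac{\vartheta\rho^{-K/2}}{\sqrt{1-\rho}}\Big).$$

Since $81J\eta=1/2$, we conclude that $\rho^{-K}\|Hy_K\|\le S\le C(\|Hy_0\|+\vartheta\rho^{-K/2})$, which implies the assertion. ∎

We now turn to the objective function. Put $\Theta=5Q\bar w$.

**Assumptions.**

**A1** We have $g(x^*)=0$ and $\|x_0-x^*\|\le R$. The gradient is differentiable at $x^*$, and its derivative $A$ is symmetric with $\mu I\preceq A\preceq LI$.

**A2** Whenever $\|x-x^*\|\le\Theta R$,

$$\|g(x)-A(x-x^*)\|\le(\underline v/\Theta)\,\|x-x^*\|.$$

For the quadratic (1), A2 holds for every $R$. For any other function satisfying A1, it holds when $R$ is small enough, because $\Theta$ and $\underline v$ depend on neither $R$ nor $\epsilon$. We use A2 only in the form

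$$\|g(x)-A(x-x^*)\|\le\underline v\,\tau\qquad\text{if }0<\tau\le R\text{ and }\|x-x^*\|\le\Theta\tau.\tag{11}$$

As before, $v=Aw$ and $t_i=(A(x-x^*))_i/v_i$. We call $w$ *regular* if $\|w\|\le\bar w$ and $|v_i|\ge\underline v$ for all $i$.

**Lemma 3.3.** *Let A1 and A2 hold, and let $w$ be regular. Then*

$$\tfrac12\le\frac{g_i(x_0+Tw)}{Tv_i}\le\tfrac32\qquad(1\le i\le n),\tag{12}$$

*so Step 2 finds the correct signs. Moreover, if $0<\eta'\le1/2$, $0<\tau\le R$ and $\|A(x-x^*)\|\le Q\underline v\tau$, then a sweep at $x$ with parameters $(\eta',\tau)$ gives*

$$|\hat t_i-t_i|\le\eta'|t_i|+2\tau\qquad(1\le i\le n).\tag{13}$$

*Proof.* Since $1\le T/R\le Q$, the point $x_0+Tw$ is within $\Theta R$ of $x^*$. By (11),

$$|g_i(x_0+Tw)-Tv_i|\le LR+\underline vR\le T\underline v/2,$$

which proves (12).

For the second assertion, note that $|t_i|\le Q\tau$ and $\|x-x^*\|\le Q\tau$. The largest grid value lies between $(Q+1)\tau$ and $2(Q+1)\tau$. All calls of the sweep are therefore within $\Theta\tau$ of $x^*$, and (11) gives

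$$\big|g_i(x-tw)/v_i-(t_i-t)\big|\le\tau$$

at every grid value $t$. Hence every grid value $t\le t_i-\tau$ passes the sign test, and no value $t>t_i+\tau$ passes it.

The number $t_i-\tau$ lies within the range of the grid. The largest grid value not exceeding it differs from it by at most $\max\{\tau,\eta'|t_i-\tau|\}\le\eta'|t_i|+\tau$. This proves (13). ∎

**Lemma 3.4.** *Let A1 and A2 hold, in any of the cases (a)–(c). With probability at least $1-\delta$, the vector $w$ is regular, the matrix $D$ in (4) is positive definite, and the eigenvalues of $DA$ lie in $[a,b]$.*

*Proof.* Each $v_i$ is a centred Gaussian variable with standard deviation at least $\mu$, so $\Pr(|v_i|<\underline v)\le\underline v/\mu=\delta/(4n)$. Markov's inequality gives $\Pr(\|w\|>\bar w)\le\delta/4$. Thus $w$ is regular with probability at least $1-\delta/2$. Fix such a $w$. The eigenvalues of $DA$ are those of $A^{1/2}DA^{1/2}$, and so they are monotone in $D$.

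(i) In case (a), (2) and (12) give $(m/2)I\preceq D\preceq(3M/2)I$, and the assertion follows.

(ii) In the other cases, let $\ell_i$ be the norm of the $i$-th row of $A$ in case (b), and let $\ell_i=A_{ii}$ in case (c). Then $\mu\le\ell_i\le L$. Let $\xi'$ correspond to the class containing $i$, and call a trial *good for $i$* if

$$\|\xi\|\le10\sqrt n\qquad\text{and}\qquad \ell_i/10\le|(A\xi')_i|\le2\ell_i.$$

The first condition fails with probability at most $0.01$. In case (b), $(A\xi')_i/\ell_i$ is standard Gaussian. In case (c), it equals $\xi_i$ unless some $j\ne i$ with $A_{ij}\ne0$ is in the class of $i$, which has probability at most $0.1$. The modulus of a standard Gaussian variable lies outside $[0.1,2]$ with probability below $0.13$. So each trial is good for $i$ with probability at least $3/4$. By Hoeffding's inequality, every index has a majority of good trials, except with probability at most $ne^{-n_t/8}\le\delta/2$.

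In a good trial, $\|A(x_0+T\xi'-x^*)\|\le11\sqrt n\,LT\le Q\underline vR$. Hence (13) applies and gives

$$\Big|\frac{v_i\hat t_i}{T}-(A\xi')_i\Big|\le\tfrac12|(A\xi')_i|+\frac{\frac32LR+2L\bar wR}{T}\le\tfrac12|(A\xi')_i|+\frac\mu{40}.$$

Therefore $|v_i\hat t_i|/T\in[\ell_i/40,\,4\ell_i]$. If the good trials form a majority, the median satisfies the same bounds. With $\Sigma=\mathrm{diag}(\ell_i)$, this means

$$\tfrac14\Sigma^{-1}\preceq D\preceq40\,\Sigma^{-1}.$$

(iii) It remains to locate the eigenvalues of $\Sigma^{-1}A$. In case (b) they lie in $[1/\kappa,\kappa]$. They are also at most $\sqrt s$, since each row of $\Sigma^{-1}A$ is a unit vector with at most $s$ nonzero entries.

In case (c) we argue as van der Sluis [14]. The entries of $\Sigma^{-1/2}A\Sigma^{-1/2}$ have modulus at most one, so its eigenvalues are at most $s$. They are at least $1/\kappa_*$, because $\Sigma\preceq\kappa_*W\preceq\kappa_*A$. ∎

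**Theorem 3.5.** *Let A1 and A2 hold, in any of the cases (a)–(c). Let the positive diagonal matrices in the calls be chosen arbitrarily, subject in case (a) to (2) at the first call. With probability at least $1-\delta$, Algorithm SSM returns a point $x_k$ with*

$$\|x_k-x^*\|\le\epsilon R.$$

*It stores $O(\log P)$ vectors and makes*

$$O\big(\sqrt{\bar\kappa}\,\log^2P\,\log(P/\epsilon)\big)$$

*calls, plus $O(s\log^2P)$ calls in case (c). The implied constants are absolute, and in the three cases*

$$\bar\kappa=3\kappa M/m,\qquad \bar\kappa=160\,\kappa\min\{\kappa,\sqrt s\},\qquad \bar\kappa=160\,s\kappa_*,$$

*respectively.*

*Proof.* We work on the event of Lemma 3.4. Put

$$H=D^{1/2}AD^{1/2},\qquad y_k=D^{-1/2}(x_k-x^*),\qquad u_k=A(x_k-x^*).$$

Then $Hy_k=D^{1/2}u_k$, and $\{y_k\}$ satisfies (5) with inputs $D^{-1/2}z_k$. The diagonal entries $D_{ii}A_{ii}$ of $H$ lie in $[a,b]$, so $\max_iD_{ii}/\min_iD_{ii}\le\kappa\bar\kappa$.

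We prove by induction on $K$ that

$$\|u_K\|\le U\tau_K.\tag{14}$$

Suppose that this holds for all $k<K$. Since $U\le Q\underline v$, estimate (13) applies to the sweeps at these iterates. The $i$-th entry of $e_k=D^{-1/2}z_k-Hy_k$ is $D_{ii}^{1/2}v_i(\hat t_i-t_i)$. Therefore

$$\|e_k\|\le\eta\|Hy_k\|+2R\|D^{1/2}v\|\,\rho^{k/2}\qquad(k<K).$$

Lemma 3.2 now gives

$$\|u_K\|\le C\sqrt{\kappa\bar\kappa}\,(LR+2RL\bar w)\,\rho^{K/2}\le U\tau_K.$$

The argument includes $K=0$, so (14) holds for all $K$. At termination, $\|x_k-x^*\|\le U\tau_k/\mu\le\epsilon R$.

Since $1/(1-\rho)\le144\sqrt{\bar\kappa}$, Step 4 stops the method after $O(\sqrt{\bar\kappa}\log(P/\epsilon))$ iterations. Each sweep in Step 5 makes $O(J\log(Q+1))=O(\log^2P)$ calls. In cases (b) and (c), Step 3 consists of $n_cn_t$ sweeps of $O(\log P)$ calls each. A sweep keeps only a running maximum for each coordinate, so the storage is dominated by the $J+1$ directions and the $n_t$ vectors of recorded values. ∎

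Notice that the magnitudes of the entries are read from a single answer in case (a), and from none in cases (b) and (c). All other calls are used only through their signs.

## 4. Nondiagonal scalings

We now allow any symmetric $\Lambda$ with $mI\preceq\Lambda\preceq MI$, which is all that the analysis in [19] requires. For a comparison with Theorem 3.5, we need a lower bound that covers arbitrary randomized methods and holds in polynomial dimension. We include a proof for this purpose, and claim no novelty for the loss of acceleration itself. As in [15], the proof perturbs the Hessian by a linear operator and uses potential theory. The random embedding is a standard device [18].

**Theorem 4.1.** *Fix $0<m<M$, and define*

$$\theta=\arcsin\frac{M-m}{M+m},\qquad p=\frac{\pi}{2(\pi-\theta)}>\frac12.$$

*For $\kappa\ge4$ and $0<\epsilon<1/4$ there is a dimension $n$, bounded by a polynomial in $\kappa/\epsilon$, with the following property. For every randomized method making at most $\frac1{12}\kappa^p\ln(1/\epsilon)$ calls, there are a quadratic (1) with $\|x_0-x^*\|=1$ and a rule for choosing symmetric matrices $mI\preceq\Lambda\preceq MI$, such that the output is farther than $\epsilon$ from $x^*$ with probability at least $0.9$.*

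*Proof.* We may assume that $x_0=0$ and that exactly $K=\lfloor\frac1{12}\kappa^p\ln(1/\epsilon)\rfloor$ calls are made. Put

$$\phi=\theta-\frac{\theta}{2\ln\kappa},\qquad p'=\frac{\pi}{2(\pi-\phi)},\qquad \zeta_0=\frac{\kappa^{p'}-1}{\kappa^{p'}+1}.$$

Then $p-p'\le1/(2\ln\kappa)$ and $\kappa^{p'}\ge2$. Hence $\ln(1/\zeta_0)\le3\kappa^{-p'}\le6\kappa^{-p}$, and so $\zeta_0^{2K}\ge\epsilon$.

(i) *A polynomial inequality.* On the closed unit disc define

$$\Psi(\zeta)=\frac{\mu-Lu}{1-u},\qquad u=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{1/p'},\qquad \Psi(-1)=L.$$

Apart from a simple pole at $0$, this function is continuous on the closed disc and analytic inside it. It vanishes at $\zeta_0$. On the unit circle, $-u=te^{\pm i\phi}$ with $t\in[0,\infty]$. There $|\arg\Psi|\le\phi$, and

$$\frac1{\lambda}:=\operatorname{Re}\frac1\Psi=\frac{\mu+(\mu+L)t\cos\phi+Lt^2}{\mu^2+2\mu Lt\cos\phi+L^2t^2}\in\Big[\frac1L,\frac1\mu\Big].$$

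Since $|\Psi|=\lambda\cos(\arg\Psi)$, it follows that on the circle

$$|\Psi|\le L,\qquad |\Psi-\lambda|\le\lambda\sin\phi.\tag{15}$$

Let $F$ be a polynomial of degree at most $K$ with $F(0)=1$. The function $\zeta^KF(\Psi(\zeta))$ is analytic in the disc, continuous up to the boundary, and equal to $\zeta_0^K$ at $\zeta_0$. The Poisson measure $\varpi$ of the point $\zeta_0$ therefore satisfies

$$\int|F(\Psi)|^2\,d\varpi\ge\zeta_0^{2K}\ge\epsilon.\tag{16}$$

The left side depends only on the Hermitian moment matrix $(\int\Psi^j\overline\Psi{}^{\,l}\,d\varpi)_{0\le j,l\le K}$. By Carathéodory's theorem, (16) also holds for a probability measure with $d\le(K+1)^2+1$ atoms $\zeta_1,\dots,\zeta_d$ on the circle.

(ii) *The quadratic.* Regard $\mathbb C^d$ as a real Euclidean space. Let $B=\mathrm{diag}(\Psi(\zeta_j))$ and $A_0=\mathrm{diag}(\lambda(\zeta_j))$, and let $y^*$ be the unit vector formed by the square roots of the masses of the atoms. Let $\Pi_k$ be the orthogonal projection onto

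$$V_k=\operatorname{span}_{\mathbb R}\{By^*,\dots,B^ky^*\},\qquad V_0=\{0\}.$$

By (16), the distance from $y^*$ to $V_K$ is at least $\sqrt\epsilon$. Put

$$\tau=\frac{\sqrt\epsilon\,(\sin\theta-\sin\phi)}{6\kappa},\qquad n=\Big\lceil\frac{20d(K+1)}{\tau^2}\Big\rceil.$$

Since $\sin\theta-\sin\phi\ge\theta\cos\theta/(2\ln\kappa)$, this dimension is polynomially bounded. Let $G:\mathbb C^d\to\mathbb R^n$ be a uniformly random real linear isometry, and set

$$A=GA_0G^T+\mu(I-GG^T),\qquad x^*=Gy^*.$$

(iii) *The answers.* Denote the points of the calls by $x^0,\dots,x^{K-1}$ and the output by $x^K$. Consider the run in which the call at $x^k$ is answered by $\frac{M+m}2z^k$, where

$$z^k=GB(\Pi_kG^Tx^k-y^*)+\mu(x^k-G\Pi_kG^Tx^k).$$

This vector depends only on $x^k$ and on the restriction of $G$ to $V_{k+1}$. By induction, $x^k$ is determined by the random choices of the method and the restriction of $G$ to $V_k$. Given these, $G$ maps $V_k^\perp$ uniformly into $(GV_k)^\perp$. Hence $r_k=(I-\Pi_k)G^Tx^k$ has conditional mean square at most $(2d/n)\|x^k\|^2$. By Markov's inequality, with probability at least $0.9$,

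$$\|r_k\|\le\tau\|x^k\|\qquad(0\le k\le K).\tag{17}$$

Assume (17), and write $\Delta_k=\|x^k-x^*\|$. Then $\Delta_k\ge\sqrt\epsilon-\|r_k\|$ and $\|r_k\|\le\tau(1+\Delta_k)$. As $\tau\le\sqrt\epsilon/3$, these inequalities give

$$\Delta_k\ge\sqrt\epsilon/2>\epsilon,\qquad \|r_k\|\le3\tau\Delta_k/\sqrt\epsilon.$$

In particular the output misses the required accuracy. Furthermore,

$$z^k-g(x^k)=G(B-A_0)(G^Tx^k-y^*)+G(\mu I-B)r_k.$$

Using (15) and $\|g(x^k)\|\ge\mu\Delta_k$, we find

$$\|z^k-g(x^k)\|\le\sin\phi\,\|g(x^k)\|+2L\|r_k\|\le\sin\theta\,\|g(x^k)\|.\tag{18}$$

As in [10, Lemma 2.3], (18) allows us to write $z^k=(I+t\mathcal H)g(x^k)$, with $0\le t\le\sin\theta$ and $\mathcal H$ a Householder reflection or the identity. The symmetric matrix $\Lambda=\frac{M+m}2(I+t\mathcal H)$ has its eigenvalues in $[m,M]$.

Let the adversary use this matrix whenever (18) holds, and $\frac{M+m}2I$ otherwise. On the event (17), the resulting run is the one just analyzed. Averaging over $G$ yields a fixed $G$ for which the method fails with probability at least $0.9$. ∎

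The experiments in [19] use $m=10^{-1}$ and $M=10^2$, for which $p>0.96$. Fix these values and $\epsilon<1/4$, take $\delta=0.1$, and let $n$ be the dimension in Theorem 4.1. Symmetric scalings then force $\Omega(\kappa^{0.96})$ calls, whereas $O(\sqrt\kappa\log^3\kappa)$ calls suffice for diagonal scalings.

## 5. Conclusions

On strongly convex quadratics, and for fixed $M/m$, scaled gradients of the MA type carry enough information for the complexity of CG up to logarithmic factors, however the scaling varies. This is due to diagonality, which preserves the signs of the partial derivatives. The eigenvalue bounds alone are not sufficient.

These results concern the information in the scaled gradients and do not give a rate for the algorithm of [19] itself. The constants in Algorithm SSM are large, and no numerical experiments are reported. Two questions remain open: whether signs alone give $\tilde O(\sqrt\kappa)$ for all dense Hessians, and whether bound (a) holds globally for smooth strongly convex functions.

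## REFERENCES

[1] L. Balles, F. Pedregosa and N. Le Roux, The geometry of sign gradient descent, preprint, arXiv:2002.08056 (2020).

[2] R. Baraniuk, S. Foucart, D. Needell, Y. Plan and M. Wootters, Exponential decay of reconstruction error from binary measurements of sparse signals, *IEEE Transactions on Information Theory*, 63 (2017), 3368–3385.

[3] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, in *Conference on Learning Theory*, 2020.

[4] Y. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM Journal on Optimization*, 10 (1999), 177–182.

[5] O. Gannot, A frequency-domain analysis of inexact gradient methods, *Mathematical Programming*, 194 (2022), 975–1016.

[6] G. H. Golub and Q. Ye, Inexact preconditioned conjugate gradient method with inner-outer iteration, *SIAM Journal on Scientific Computing*, 21 (1999), 1305–1320.

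[7] N. Hallak and K. Y. Levy, A study of first-order methods with a deterministic relative-error gradient oracle, *Proceedings of Machine Learning Research*, 235 (2024), 17313–17332.

[8] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *Journal of Research of the National Bureau of Standards*, 49 (1952), 409–436.

[9] M. O. Karabag, C. Neary and U. Topcu, Smooth convex optimization using sub-zeroth-order oracles, in *AAAI Conference on Artificial Intelligence*, 2021.

[10] A. V. Knyazev and I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, *SIAM Journal on Matrix Analysis and Applications*, 29 (2007), 1267–1280.

[11] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM Journal on Optimization*, 26 (2016), 57–95.

[12] J. Lucas, S. Sun, R. Zemel and R. Grosse, Aggregated momentum: Stability through passive damping, in *International Conference on Learning Representations*, 2019.

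[13] K. Svanberg, The method of moving asymptotes—a new method for structural optimization, *International Journal for Numerical Methods in Engineering*, 24 (1987), 359–373.

[14] A. van der Sluis, Condition numbers and equilibration of matrices, *Numerische Mathematik*, 14 (1969), 14–23.

[15] A. Vasin and A. Gasnikov, Applying potential theory to lower bounds for gradient methods with a relative error oracle, preprint, arXiv:2611.38643 (2026).

[16] A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov and A. Gasnikov, On solving minimization and min-max problems by first-order methods with relative error in gradients, preprint, arXiv:2503.06628 (2025).

[17] H. Wang and Q. Ni, A new method of moving asymptotes for large-scale unconstrained optimization, *Applied Mathematics and Computation*, 203 (2008), 62–71.

[18] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, in *Advances in Neural Information Processing Systems*, 2016.

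[19] G. Zhou, Q. Ni and M. Zeng, A scaled conjugate gradient method with moving asymptotes for unconstrained optimization problems, *Journal of Industrial and Management Optimization*, 13 (2017), 595–608.
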